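\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rmk}{\medskip\noindent\textbf{Remark:} }

\title{Graceful Safety Control at Any Relative Degree $r\ge2$:\\ Exact Spring Conditions and Sharp Effort Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies single constraints that keep a scalar barrier function $h$ above a catastrophic level $-1$, whatever its initial derivatives, and return it toward the primary safe region $h\ge0$.
Moon, Orosz and Fathy built such graceful constraints from a stiffening spring for relative degrees 1 and 2, and left higher degrees open.
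We settle every relative degree $r\ge2$.
A constraint with a Hurwitz linear part and a stiffening spring $\sigma$ is graceful if and only if $\int_{-1}^0(1+h)^{r-2}|\sigma(h)|\dd h=\infty$ and the linear part has a nonnegative impulse response.
With effort measured by the demanded value of $h^{(r)}$, every such spring exceeds the necessary effort by an unbounded factor at high approach speeds.
We therefore evaluate the spring at the predicted closest approach.
Without disturbances, and from any non-catastrophic state outside its primary invariant set, the resulting constraint guarantees the largest clearance that its peak effort permits.
Under a bounded matched disturbance of unknown size, it can be tuned to need at most twice the effort of a controller that knows the bound, up to an additive term depending on the desired clearance.
No memoryless constraint achieves a smaller factor.
\end{abstract}

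\noindent\textit{Key words:} Control barrier functions, graceful safety control, high relative degree, collision avoidance

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This paper concerns what a safety constraint can guarantee once its safe set has been breached.
A vehicle whose headway suddenly becomes too short should still avoid a crash, and should then rebuild the headway.
Moon, Orosz and Fathy \cite{moon} call this behavior \emph{grace}.
They normalize the barrier function so that $h=0$ is the primary safety boundary and $h=-1$ is the boundary of catastrophe, and at relative degree 2 they impose
\begin{equation}\label{eq:mof}
\ddot h+2\zeta\omega_{\rm n}\dot h+\omega_{\rm n}^2\frac{h}{1+h}\ge0 .
\end{equation}
Their main result \cite[Theorem~5]{moon} shows that $h$ then stays above $-1$ for every initial velocity.
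The proof rests on a mechanical energy, and higher relative degrees are left as future work.
Such degrees arise as soon as one models actuator lag, commands jerk, or includes a flexible joint.

The literature on control barrier functions (CBFs) \cite{ames} treats high relative degree in several ways.
Exponential and high-order CBFs \cite{nguyen,xiao}, rectified CBFs \cite{ong} and funnel-based CBFs \cite{lanza} certify a subset of the constraint set, which restricts the initial derivatives of $h$.
This subset can be made attractive \cite{tan}, but attraction does not rule out a collision on the way back.
Disturbance rejection CBFs \cite{wang} tolerate matched and unmatched disturbances of unknown size, again from a restricted set of initial states.
Nonovershooting backstepping \cite{krstic} removes the restriction by choosing gains from the initial state, and barrier Lyapunov functions \cite{tee} remove it for a particular tracking controller.
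Closest to the second half of this paper is the work of Breeden and Panagou \cite{breeden}, who extend \cite{doeser} and build a CBF from the motion predicted under one fixed, known value of $h^{(r)}$.

These results do not determine which springs give grace beyond second order, or how much effort grace requires.
Both questions matter.
We shall see that the spring in \eqref{eq:mof} permits collisions at every relative degree $r\ge3$, and that at $r=2$ its peak force is exponential in the square of the approach speed.

The goal of this paper is to answer both questions for one scalar barrier function of relative degree $r\ge2$, with effort measured by the demanded value of $h^{(r)}$.
Theorem~\ref{thm:main} gives necessary and sufficient conditions for grace among stiffening-spring constraints with a Hurwitz linear part.
Theorem~\ref{thm:cost} shows that all failsafe constraints of this kind waste an unbounded factor in effort.
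Theorem~\ref{thm:opt} shows that a predictive spring removes this waste and recovers in finite time.
Theorem~\ref{thm:robust} extends its guarantees to bounded matched disturbances and to sufficiently large actuator limits, neither of which the constraint needs to know.
Theorem~\ref{thm:lower} proves that the resulting effort coefficients are the best possible for a memoryless constraint.

Section~\ref{sec:background} fixes the setting, and Section~\ref{sec:examples} exhibits the two shortcomings of the spring in \eqref{eq:mof} on a wall collision problem.
Section~\ref{sec:grace} contains the constraints and their guarantees.
Section~\ref{sec:case} returns to the wall problem, and Section~\ref{sec:conclusion} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Mathematical Background}\label{sec:background}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

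Let $\dot\bx=\mathbf f(\bx,\bu)$ be a smooth input-affine system, and let $h(\bx)$ be a smooth barrier function, denoted $h_g$ in \cite{moon}.
As in that paper, the primary safe set, the failsafe set and the catastrophic set are
\[
S=\{h\ge0\},\qquad D=\{-1<h<0\},\qquad C=\{h\le-1\}.
\]
We call $1+h$ the \emph{clearance}.
Throughout, $h$ has relative degree $r\ge2$ on $S\cup D$.
Thus
\[
\bz=(z_0,\dots,z_{r-1})=(h,\dot h,\dots,h^{(r-1)})\in Z:=\{\bz\in\mathbb R^r:z_0>-1\}
\]
is a function of $\bx$, and $h^{(r)}$ is affine in $\bu$ with a nonzero coefficient.

\subsection{Graceful Constraints}

A (memoryless) \emph{constraint} is an inequality
\begin{equation}\label{eq:constraint}
h^{(r)}\ge\kappa(\bz),
\end{equation}
where $\kappa:Z\to\mathbb R$ is locally Lipschitz.
It is affine in $\bu$, so the usual quadratic program enforces it when the input is unrestricted.
We call $\kappa(\bz)$ the \emph{demanded effort}.
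For the plant $h^{(r)}=u$ with baseline input $u_{\rm d}$, the program returns $u=\max\{u_{\rm d},\kappa(\bz)\}$.

\begin{definition}\label{def:grace}
A \emph{trajectory} of \eqref{eq:constraint} is a function $h:[0,T)\to(-1,\infty)$, $0<T\le\infty$, with $h^{(r-1)}$ locally absolutely continuous, that satisfies \eqref{eq:constraint} almost everywhere.
The constraint is \emph{failsafe} if $\inf h>-1$ for every trajectory with $T<\infty$.
It is \emph{recovering} if $\liminf_{t\to\infty}h(t)\ge0$ for every trajectory with $T=\infty$.
It is \emph{graceful} if it has both properties.
\end{definition}

Under a failsafe constraint, a closed-loop solution starting in $S\cup D$ cannot reach or approach the level $h=-1$ in finite time.
Statements about $t\to\infty$ apply to forward complete solutions.
Our positive results hold for every plant and controller that satisfy the constraint.
The trajectories in our negative results are realized by the plant $h^{(r)}=u$, with an input that may depend on time.

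\subsection{Exponential Control Barrier Functions}

Let $p(\lambda)=\lambda^r+a_{r-1}\lambda^{r-1}+\dots+a_0$ be a real Hurwitz polynomial, so that $a_0>0$, and put $L=p(\mathrm d/\mathrm dt)$.
Let $\varphi_{\bz}$ be the solution of $L\varphi=0$ with initial data $\bz$, and let $g=\varphi_{(0,\dots,0,1)}$ be the impulse response.
Both decay exponentially.
Variation of constants gives
\begin{equation}\label{eq:voc}
h(t)=\varphi_{\bz(0)}(t)+\int_0^tg(t-\tau)\,Lh(\tau)\dd\tau ,
\end{equation}
and this formula may be differentiated $r-1$ times under the integral sign.
Since $\dot g(t)\sim t^{r-2}/(r-2)!$ as $t\downarrow0$, there is $\tau_0>0$ with
\begin{equation}\label{eq:kernel}
\frac{t^{r-2}}{2(r-2)!}\le\dot g(t)\le\frac{2t^{r-2}}{(r-2)!}\qquad(0\le t\le\tau_0).
\end{equation}
If all roots of $p$ are real, then $Lh\ge0$ is the exponential CBF constraint \cite{nguyen}, and $g\ge0$ because $g$ is a convolution of exponentials.

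\subsection{Predicted Clearance and Necessary Effort}

Holding $h^{(r)}$ at a constant value $m$ produces the clearance
\[
Q_{\bz,m}(s)=1+\sum_{k=0}^{r-1}z_k\frac{s^k}{k!}+m\frac{s^r}{r!}.
\]
For $m>0$ and $\delta\in\mathbb R$, define
\begin{equation}\label{eq:cM}
c(\bz,m)=\min_{s\ge0}Q_{\bz,m}(s),\qquad
M_\delta(\bz)=\sup_{s>0}\frac{r!}{s^r}\big(\delta-Q_{\bz,0}(s)\big)\in[0,\infty].
\end{equation}
Up to a sign and a shift, $c(\cdot,m)$ is the CBF of \cite[Section~III-B]{breeden}.
By Taylor's formula, every motion from $\bz$ with $h^{(r)}\le m$ satisfies $1+h(s)\le Q_{\bz,m}(s)$.
Hence $c(\bz,m)$ is the largest clearance that any controller can maintain with effort $m$.
Moreover,
\begin{equation}\label{eq:equiv}
c(\bz,m)\ge\delta\iff m\ge M_\delta(\bz),
\end{equation}
so $M_\delta$ is the effort necessary to maintain the clearance $\delta$.

As a supremum of affine functions, $M_\delta(\bz)$ is convex and lower semicontinuous in $(\bz,\delta)\in\mathbb R^{r+1}$.
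It is finite, and therefore continuous, on the open set $\{\delta<1+z_0\}$.
For the \emph{head-on state}
\begin{equation}\label{eq:headon}
\bz=(b,-v,0,\dots,0),\qquad -1<b\le0,\quad v>0,
\end{equation}
the supremum defining $M_0$ is attained at $s=r(1+b)/((r-1)v)$, and
\begin{equation}\label{eq:M0}
M_0=(r-1)!\Big(1-\frac1r\Big)^{r-1}\frac{v^r}{(1+b)^{r-1}} .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Motivating examples}\label{sec:examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Both examples use the wall problem of \cite{moon}.
The wall is at $x=1$~m and the primary boundary is at $x=3$~m, so $h=(x-3)/2$.
The object starts at $x=2$~m with velocity $-25$~m/s.
This is the head-on state with $b=-1/2$ and $v=12.5$.

\subsection{Example \#1: peak effort at second order}

Let \eqref{eq:mof} hold with equality.
During the approach, regard the speed $V=-\dot h$ as a function of the clearance $y=1+h$.
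Then
\[
V\frac{\mathrm dV}{\mathrm dy}=2\zeta\omega_{\rm n}V+\omega_{\rm n}^2\Big(\frac1y-1\Big)\le2\zeta\omega_{\rm n}v+\frac{\omega_{\rm n}^2}{y}.
\]
Integration from the turning point $y_{\min}$ to $1/2$ gives
\begin{equation}\label{eq:ymin}
y_{\min}\le\frac12\exp\Big(-\frac{v^2/2-\zeta\omega_{\rm n}v}{\omega_{\rm n}^2}\Big).
\end{equation}
At the turning point, $\ddot x=2\omega_{\rm n}^2(1/y_{\min}-1)$.
With $\omega_{\rm n}=2$ as in \cite{moon}, this exceeds $1.8\times10^4$~m/s$^2$ for $\zeta=2$ and $2.1\times10^8$~m/s$^2$ for $\zeta=0.5$.
(The simulated peaks listed in \cite{moon} are smaller, presumably because the spike is shorter than the 1~ms time step.)
By \eqref{eq:M0}, any constant acceleration above $312.5$~m/s$^2$ would avoid the wall.

\subsection{Example \#2: a collision at third order}

Now let jerk be the input, with zero initial acceleration.
Insert the same spring into the exponential CBF with $p(\lambda)=(\lambda+2)^3$, and let the constraint be active:
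\[
h^{(3)}+6\ddot h+12\dot h+\frac{8h}{1+h}=0,\qquad\text{that is,}\qquad Lh=\frac{8h^2}{1+h}.
\]
As long as $h>-1$ and $\dot h\le-v/2$, we have $t\le0.08$.
On that time interval,
\[
\dot\varphi_{\bz(0)}(t)=-(12.5+25t-52t^2)e^{-2t}\le-10.6,\qquad \dot g(t)=(t-t^2)e^{-2t}\le t .
\]
Also $t-\tau\le2(1+h(\tau))/v$ and $1\le-2\dot h(\tau)/v$ for $\tau\le t$.
The derivative of \eqref{eq:voc} therefore gives
\[
\dot h(t)\le-10.6+\Big(\frac2v\Big)^2\int_{-1}^{-1/2}8s^2\dd s<-10.5 .
\]
Thus $\dot h$ never rises to $-v/2$, and the object hits the wall at more than $21$~m/s.
A spring force that diverges at the wall is not enough.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Graceful safety control}\label{sec:grace}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first determine which spring constraints are graceful and what they cost.
We then introduce the predictive constraint.

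\subsection{High-order graceful safety control framework}

\begin{definition}
A \emph{stiffening spring} is a locally Lipschitz function $\sigma:(-1,\infty)\to\mathbb R$ with $\sigma(0)=0$, $\sigma'(0)=1$, $\sigma(h)\le h$ for all $h$, and $\sigma(h)>0$ for $h>0$.
\end{definition}

Examples are $\sigma_q(h)=h/(1+h)^q$ with $q>0$, and \eqref{eq:mof} uses $\sigma_1$.
Monotonicity is not required.
We consider the constraint
\begin{equation}\label{eq:spring}
h^{(r)}+a_{r-1}h^{(r-1)}+\dots+a_1\dot h+a_0\sigma(h)\ge0 .
\end{equation}
In terms of the excess force $\nu(h)=a_0(h-\sigma(h))\ge0$, it reads $Lh\ge\nu(h)$.
The role of the potential energy in \cite{moon} is taken by the $(r-1)$-fold integral
\[
W_b(\ell)=\frac1{(r-2)!}\int_\ell^b(s-\ell)^{r-2}\nu(s)\dd s,\qquad-1\le\ell<b .
\]
By monotone convergence, $W_b(\ell)$ increases to $W_b(-1)$ as $\ell\downarrow-1$.

\subsection{High-order graceful safety guarantees}

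\begin{theorem}\label{thm:main}
Let $r\ge2$, let $p$ be Hurwitz, and let $\sigma$ be a stiffening spring.
\begin{enumerate}
\item[(a)] The constraint \eqref{eq:spring} is failsafe if and only if
\begin{equation}\label{eq:integral}
\int_{-1}^0(1+s)^{r-2}|\sigma(s)|\dd s=\infty .
\end{equation}
\item[(b)] It is recovering if and only if $g\ge0$ on $[0,\infty)$.
In that case every trajectory obeys the exponentially decaying bound $h(t)\ge\varphi_{\bz(0)}(t)$, and the set
\[
S_p=\{\bz:\varphi_{\bz}(s)\ge0\text{ for all }s\ge0\},
\]
on which $h\ge0$, is forward invariant.
\item[(c)] If both conditions hold, then every maximal solution of \eqref{eq:spring} with equality exists on $[0,\infty)$ and satisfies $h(t)\to0$.
\end{enumerate}
\end{theorem}

Necessity in (a) rests on the following estimate of how far a fast approach penetrates.

\begin{lemma}\label{lem:depth}
Fix $b\in(-1,0]$, and let $h$ solve \eqref{eq:spring} with equality from the head-on state \eqref{eq:headon}.
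For all sufficiently large $v$ there is $t_1\le2/v$ such that $h$ decreases on $[0,t_1)$ to a limit $\ell$, and either $\ell=-1$ or $W_b(\ell)\ge v^r/2^{r+2}$.
\end{lemma}

\begin{proof}
The free response is linear in $(b,v)$.
For large $v$ we therefore have $2/v\le\tau_0$ and $\dot\varphi_{\bz(0)}\le-3v/4$ on $[0,2/v]$.
Let $[0,t_1)$ be the largest interval on which the solution exists and $\dot h<-v/2$.
Then $t_1\le2/v$, and $h$ decreases to some $\ell\ge-1$.

Suppose $\ell>-1$.
Then $\nu(h)$ is bounded on $[0,t_1)$, so the solution extends beyond $t_1$, and $\dot h(t_1)=-v/2$.
For $\tau<t_1$ we have $t_1-\tau\le2(h(\tau)-\ell)/v$ and $1\le-2\dot h(\tau)/v$.
By \eqref{eq:voc} and \eqref{eq:kernel},
\[
\frac v4\le\int_0^{t_1}\dot g(t_1-\tau)\nu(h(\tau))\dd\tau\le2\Big(\frac2v\Big)^{r-1}W_b(\ell).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) On $(-1,0)$ we have $\nu(s)=a_0(|\sigma(s)|-|s|)$.
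So, for each $b>-1$, condition \eqref{eq:integral} is equivalent to $W_b(-1)=\infty$.
If it fails, Lemma~\ref{lem:depth} gives $\ell=-1$ for large $v$, and the constraint is not failsafe.

Now assume \eqref{eq:integral}, and suppose that a trajectory with $T<\infty$ has $\inf h=-1$.
Put $t_0=\max\{0,T-\tau_0\}$, $b=h(t_0)$ and $w=Lh\ge\nu(h)$.
Applying \eqref{eq:voc} from time $t_0$ gives
\begin{equation}\label{eq:split}
\dot h(t)=\dot\varphi(t)+J(t),\qquad J(t)=\int_{t_0}^t\dot g(t-\tau)w(\tau)\dd\tau\qquad(t_0\le t<T),
\end{equation}
where $\varphi$ is the free response from $\bz(t_0)$.
Choose $K>0$ with $|\dot\varphi|\le K$ on $[t_0,T]$.
The function $J$ is continuous, and it is nonnegative by \eqref{eq:kernel}.
Hence $\dot h\ge-K$.

For $\ell\in(-1,b)$, let $t_\ell$ be the first time after $t_0$ at which $h=\ell$.
Then $J(t_\ell)\le K$, since otherwise $h$ would be increasing just before $t_\ell$.
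On $[t_0,t_\ell]$ we have $t_\ell-\tau\ge(h(\tau)-\ell)/K\ge0$ and $1\ge-\dot h(\tau)/K$.
Consequently
\[
K\ge J(t_\ell)\ge\frac1{2(r-2)!}\int_{t_0}^{t_\ell}\Big(\frac{h-\ell}K\Big)^{r-2}\nu(h)\,\frac{-\dot h}K\dd\tau=\frac{W_b(\ell)}{2K^{r-1}} .
\]
The last step is the chain rule and does not need $h$ to be monotone.
Thus $W_b(\ell)\le2K^r$ for all $\ell\in(-1,b)$, which contradicts $W_b(-1)=\infty$.

(b) Suppose $g\ge0$.
Variation of constants, with the forcing switched off after time $t$, gives
\[
\varphi_{\bz(t)}(s)=\varphi_{\bz(0)}(t+s)+\int_0^tg(t+s-\tau)Lh(\tau)\dd\tau\ge\varphi_{\bz(0)}(t+s)\qquad(s\ge0).
\]
This proves the invariance of $S_p$.
Taking $s=0$ gives the lower bound on $h$, and hence recovery.

Suppose instead that $g$ takes a negative value.
Choose a continuous $\psi:\mathbb R\to[0,1]$, not identically zero, with compact support in $\{s>0:g(s)<0\}$.
Let $\psi_\Theta$ be the $\Theta$-periodic extension of $\psi|_{[0,\Theta]}$.
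Since $g$ is integrable, we can fix $\Theta$ large and $\eta>0$ small so that $\psi_\Theta$ is continuous and $\int_0^\infty g\,(\psi_\Theta+\eta)<0$.
The periodic function
\[
h_0(t)=\int_0^\infty g(s)\big(\psi_\Theta(s-t)+\eta\big)\dd s
\]
satisfies $h_0(0)<0$ and $Lh_0(t)=\psi_\Theta(-t)+\eta\ge\eta$.
Since $\nu(s)=o(s)$ at $0$, we have $L(\varepsilon h_0)\ge\varepsilon\eta\ge\nu(\varepsilon h_0)$ for small $\varepsilon>0$.
So $\varepsilon h_0$ is a periodic trajectory with a negative minimum, and the constraint is not recovering.

(c) By (a), a solution stays away from $-1$ on bounded time intervals.
Also $0\le\nu(s)\le a_0s$ for $s\ge0$.
Gr\"onwall's inequality then excludes finite escape, and (a) and (b) together give $\inf_{t\ge0}h>-1$.

We next show that $h$ is bounded.
Write $h_\pm=\max\{\pm h,0\}$ and $\varphi=\varphi_{\bz(0)}$, and let $*$ denote convolution on $[0,t]$.
Since $\nu$ is locally Lipschitz, $\nu(h)\le a_0h_++Kh_-$ along the solution for some $K$.
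By (b), $h_-\le|\varphi|$.
Hence \eqref{eq:voc} yields
\begin{equation}\label{eq:renewal}
h_+\le e+\pi*h_+,\qquad \pi=a_0g,\qquad e=|\varphi|+Kg*|\varphi| .
\end{equation}
Here $e$ is bounded and integrable, and $\pi$ is a probability density because $\int_0^\infty g=1/p(0)$.
Its tail $\Pi(s)=\int_s^\infty\pi$ is positive for every $s$, because $g$ is analytic and not zero.
Integrating \eqref{eq:renewal} over $[0,t]$ gives
\[
\int_0^t\Pi(t-\tau)h_+(\tau)\dd\tau\le\|e\|_1 .
\]
So the integral of $h_+$ over any unit interval is at most $\|e\|_1/\Pi(1)$.
As $\pi$ decays exponentially, $\pi*h_+$ is bounded, and so is $h_+$.

Finally let $\Lambda=\limsup_{t\to\infty}h(t)$.
All limit points of $h$ lie in $[0,\Lambda]$, so \eqref{eq:voc} gives $\Lambda\le\max_{0\le s\le\Lambda}(s-\sigma(s))$.
If $\Lambda>0$, this maximum is smaller than $\Lambda$.
Therefore $\Lambda=0$.
\end{proof}

\rmk If $p$ has negative real roots, then $\sigma_q$ gives a graceful constraint exactly when $q\ge r-1$.
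Each additional integrator thus requires one more power of $1/(1+h)$.
In this case $S_p$ contains the invariant set of the exponential CBF for every ordering of the roots, since the free response satisfies that CBF constraint.
In particular, it contains both sets of \cite[Theorem~6]{moon}.
For $r=2$, condition \eqref{eq:integral} is the classical strong force condition for a repulsive singularity \cite{lazer}.
The condition $g\ge0$ is known as external positivity \cite{farina}.

\rmk The failsafe assertion of \cite[Theorem~5]{moon} is the case $r=2$, $\sigma=\sigma_1$ of part (a).
That theorem also asserts $h(t)\to0$ for every $\zeta>0$, which needs a qualification when \eqref{eq:mof} is only an inequality.
The baseline controller may keep $h$ positive.
For $\zeta<1$, part (b) even gives a trajectory that returns periodically to $D$.
This is why Definition~\ref{def:grace} uses a lower limit.

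\medskip
The failsafe guarantee survives bounded disturbances in every channel.
Unlike in \cite{wang}, the initial state may be any point of $Z$.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, assume \eqref{eq:integral}.
Let $d_0,\dots,d_{r-1}$ be bounded and measurable, and let $\bz:[0,T)\to Z$ be locally absolutely continuous with
\[
\dot z_k=z_{k+1}+d_k\quad(k\le r-2),\qquad
\dot z_{r-1}\ge-\sum_{k=1}^{r-1}a_kz_k-a_0\sigma(z_0)+d_{r-1}
\]
almost everywhere.
If $T<\infty$, then $\inf z_0>-1$.
If $T=\infty$ and $g\ge0$, then $\liminf_{t\to\infty}z_0\ge-K_p\max_k\|d_k\|_\infty$, where $K_p$ depends only on $p$.
\end{corollary}

\begin{proof}
Put $w=\dot z_{r-1}+\sum_{k=0}^{r-1}a_kz_k-d_{r-1}\ge\nu(z_0)$.
From any starting time, $z_0=\varphi+g*w$, where $\varphi$ is now the response of the stable linear system to the initial state and the disturbances.
This $\varphi$ is Lipschitz on bounded intervals.
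So \eqref{eq:split} holds almost everywhere for $h=z_0$ with $|\dot\varphi|\le K$, and the proof of (a) used nothing else about $\varphi$.
If $g\ge0$, then $z_0\ge\varphi$, and stability of $p$ gives the second claim.
\end{proof}

The next theorem shows that no choice of spring brings the peak effort down to the order $v^r$ of \eqref{eq:M0}.

\begin{theorem}\label{thm:cost}
In the setting of Theorem~\ref{thm:main}, assume \eqref{eq:integral} and fix $b\in(-1,0]$.
Let $P(v)=\sup_th^{(r)}(t)$, where $h$ solves \eqref{eq:spring} with equality from \eqref{eq:headon}.
Then $P(v)/v^r\to\infty$ as $v\to\infty$.
If also $\sigma(s)=O((1+s)^{1-r})$ as $s\downarrow-1$, then there is $\alpha>0$ such that, for all large $v$,
\[
P(v)\ge e^{\alpha v^r},\qquad\inf_t\,(1+h(t))\le e^{-\alpha v^r}.
\]
\end{theorem}

\begin{proof}
Take $t_1$ and $\ell$ from Lemma~\ref{lem:depth}.
By Theorem~\ref{thm:main}(a), $\ell>-1$.
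Put $N=\max_{[\ell,b]}\nu$ and $I(\varepsilon)=\int_{\varepsilon-1}^0(1+s)^{r-2}\nu(s)\dd s$.
Splitting the integral $W_b(\ell)$ at $s=\varepsilon-1$ gives
\begin{equation}\label{eq:N}
v^r/2^{r+2}\le W_b(\ell)\le N\varepsilon^{r-1}+I(\varepsilon)\qquad(0<\varepsilon<1).
\end{equation}
Since $\varepsilon$ is arbitrary, $N/v^r\to\infty$.
By \eqref{eq:voc} and $t_1\le2/v$, the functions $h,\dots,h^{(r-1)}$ are $O(v+N/v)$ on $[0,t_1]$.
At a time when $\nu(h)=N$, the equation $Lh=\nu(h)$ therefore gives $h^{(r)}\ge N/2$ for large $v$.
So $P(v)\ge N/2$, which proves the first claim.

Under the additional assumption, $I(\varepsilon)\le K\ln(1/\varepsilon)$ for some $K$.
The choice $\varepsilon=N^{-1/(r-1)}$ in \eqref{eq:N} gives the bound on $P(v)$.
The inequality $v^r/2^{r+2}\le W_b(\ell)\le I(1+\ell)$ gives the bound on the clearance.
\end{proof}

\subsection{Predictive graceful safety control framework}

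A spring that sees only the present clearance acts late.
We instead let it act on the predicted clearance $c(\bz,m)$, where the prediction uses the very force $m$ that the spring exerts.
Fix a preload $\mu>0$.
The spring of \cite{moon} with this preload exerts the force $\mu-\mu\sigma_1(h)=\mu/(1+h)$.
We therefore define the \emph{predictive force} $F(\bz)>0$ by
\begin{equation}\label{eq:F}
F(\bz)\,c\big(\bz,F(\bz)\big)=\mu .
\end{equation}
Defining feedback by the smallest member of a nested family of invariant sets that contains the state is a classical idea; see \cite{korobov,megretski}.
Here the members are level sets of the CBFs of \cite{breeden}, with effort and clearance tied together by the spring law.

\begin{lemma}\label{lem:F}
Equation \eqref{eq:F} defines a unique function $F:Z\to(0,\infty)$.
It is locally Lipschitz, and for $m>0$,
\begin{equation}\label{eq:level}
F(\bz)\le m\iff c(\bz,m)\ge\mu/m .
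\end{equation}
\end{lemma}

\begin{proof}
For $(\bz,m)$ in a compact subset of $Z\times(0,\infty)$, the minimum in \eqref{eq:cM} is attained on a common bounded interval.
Hence $c$ is locally Lipschitz.
It is nondecreasing in $m$ and at most $1+z_0$, and by \eqref{eq:equiv} it is at least $(1+z_0)/2$ for large $m$.
So $c(\bz,m)-\mu/m$ increases strictly in $m$ from negative to positive values.
This gives existence, uniqueness and continuity of $F$, as well as \eqref{eq:level}.
For $F=F(\bz)$ and $F'=F(\bz')$, the monotonicity of $c$ gives
\[
\Big|\frac\mu F-\frac\mu{F'}\Big|\le\Big|c(\bz,F')-\frac\mu{F'}\Big|=|c(\bz,F')-c(\bz',F')| .
\]
Hence $F$ is locally Lipschitz.
\end{proof}

By \eqref{eq:level}, $F$ can be computed by bisection, with one minimization of a polynomial of degree $r$ per step.
For $r=2$ it is explicit:
\begin{equation}\label{eq:F2}
F=\frac{\mu+\frac12\min\{\dot h,0\}^2}{1+h}.
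\end{equation}
The primary invariant set of this design is
\[
S_\mu=\{\bz:c(\bz,\mu)\ge1\}=\{\bz\in Z:F(\bz)\le\mu\},
\]
the set of all states from which $h\ge0$ can be maintained with effort $\mu$.
The \emph{predictive constraint} with gain $A\ge1$ is
\begin{equation}\label{eq:pred}
h^{(r)}\ge\kappa(\bz):=AF(\bz)-\rho(\bz),
\end{equation}
where $\rho\ge0$ is any locally Lipschitz function that vanishes outside $S_\mu$.
The term $\rho$ releases the baseline controller inside $S_\mu$.
One choice is $\rho=\gamma\max\{c(\bz,\mu)-1,0\}$, with $\gamma>0$ as large as desired.

An actuator limit $U\in(0,\infty]$ and a matched disturbance of size at most $\bar d\ge0$ weaken \eqref{eq:pred} to
\begin{equation}\label{eq:real}
h^{(r)}\ge\min\{\kappa(\bz),U\}-\bar d .
\end{equation}
The function $\kappa$ depends on neither $U$ nor $\bar d$.

\subsection{Predictive graceful safety guarantees}

The guarantees follow from one monotonicity property.

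\begin{lemma}\label{lem:mono}
Suppose that
\begin{equation}\label{eq:adm}
m\ge\mu,\qquad(A-1)m\ge\bar d,\qquad m+\bar d\le U .
\end{equation}
Along every trajectory of \eqref{eq:real}, the function $\min\{c(\bz(t),m),\mu/m\}$ is nondecreasing.
It equals $\mu/m$ for $t\ge t_*$, where $t_*\in[0,\infty)$ is the least time such that $Q_{\bz(0),m}\ge\mu/m$ on $[t_*,\infty)$.
\end{lemma}

\begin{proof}
Let $\Omega=\{t:c(\bz(t),m)<\mu/m\}$, a relatively open subset of $[0,T)$.
On $\Omega$ we have $F>m\ge\mu$, so $\kappa=AF\ge m+\bar d$.
Hence $h^{(r)}\ge m$ almost everywhere on $\Omega$.
For $[t_1,t_2]\subset\Omega$ and $s\ge0$, differentiation gives
\[
\frac{\mathrm d}{\mathrm dt}Q_{\bz(t),m}(s+t_2-t)=\big(h^{(r)}(t)-m\big)\frac{(s+t_2-t)^{r-1}}{(r-1)!}\ge0
\]
almost everywhere on $[t_1,t_2]$.
Therefore
\begin{equation}\label{eq:shift}
c(\bz(t_2),m)\ge\min_{s\ge t_2-t_1}Q_{\bz(t_1),m}(s)\ge c(\bz(t_1),m).
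\end{equation}
So $c(\bz(t),m)$ is nondecreasing on each component of $\Omega$, and no component can begin at a time when $c=\mu/m$.
Thus $\Omega$ is empty or an interval containing $0$, which proves the first claim.
The first inequality in \eqref{eq:shift}, with $t_1=0$, shows that $\Omega$ contains no $t_2\ge t_*$.
\end{proof}

\begin{theorem}\label{thm:opt}
Let $r\ge2$ and $A=1$, and put $F_0=\max\{F(\bz(0)),\mu\}$.
Every trajectory of \eqref{eq:pred} satisfies, for all $t$ and all $\delta\in(0,1]$,
\begin{equation}\label{eq:bounds}
1+h(t)\ge\frac\mu{F_0},\qquad
\kappa(\bz(t))\le F_0\le\max\Big\{M_\delta(\bz(0)),\frac\mu\delta\Big\}.
\end{equation}
The set $S_\mu$ is forward invariant, and every trajectory with $T=\infty$ enters it in finite time.
In particular, \eqref{eq:pred} is graceful.
If $\bz(0)\notin S_\mu$, then no motion from $\bz(0)$ with $h^{(r)}\le F_0$ keeps its clearance above $\mu/F_0$ for all time.
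For the head-on state \eqref{eq:headon},
\begin{equation}\label{eq:additive}
M_0<F_0\le M_0+\frac{(r-1)\mu}{1+b}.
\end{equation}
\end{theorem}

\begin{proof}
Here $U=\infty$ and $\bar d=0$, so \eqref{eq:adm} holds for every $m\ge\mu$.
Lemma~\ref{lem:mono} with $m=F_0$, together with \eqref{eq:level}, gives $c(\bz(t),F_0)\ge\mu/F_0$ and $F(\bz(t))\le F_0$.
Since $1+h\ge c$ and $\kappa\le F$, the first two inequalities in \eqref{eq:bounds} follow.
If $m=\max\{M_\delta(\bz(0)),\mu/\delta\}$ is finite, then $m\ge\mu$ and $c(\bz(0),m)\ge\delta\ge\mu/m$.
So $F_0\le m$, which is the third inequality.

Lemma~\ref{lem:mono} with $m=\mu$ gives the claims about $S_\mu$.
If $\bz(0)\notin S_\mu$, then $\mu/F_0=c(\bz(0),F_0)$, which is the largest clearance attainable with effort $F_0$.

For the head-on state, $F_0=F(\bz(0))$, and minimizing $1+b-vs+ms^r/r!$ gives
\[
c(\bz(0),m)=(1+b)\big(1-(M_0/m)^{1/(r-1)}\big).
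\]
Hence $\xi=M_0/F_0$ lies in $(0,1)$.
By concavity, $1-\xi^{1/(r-1)}\ge(1-\xi)/(r-1)$.
Inserting this into \eqref{eq:F} yields \eqref{eq:additive}.
\end{proof}

\rmk By \eqref{eq:additive}, the excess over the necessary effort stays bounded as $v\to\infty$.
By Theorem~\ref{thm:cost}, even the ratio is unbounded for every failsafe spring constraint.

\begin{theorem}\label{thm:robust}
Let $r\ge2$, and let $h$ be a trajectory of \eqref{eq:real}.
\begin{enumerate}
\item[(a)] Suppose $U=\infty$ and $A>1$.
Put $m_1=\max\{\mu,\bar d/(A-1)\}$ and $F_1=\max\{F(\bz(0)),m_1\}$.
Then, for all $t$ and all $\delta\in(0,1]$,
\[
1+h(t)\ge\frac\mu{F_1},\qquad
\kappa(\bz(t))\le\max\Big\{AM_\delta(\bz(0)),\ \frac A{A-1}\bar d,\ \frac{A\mu}\delta\Big\}.
\]
If $T=\infty$, then $1+h(t)\ge\mu/m_1$ after a finite time.
In particular, $h\ge0$ is restored when $\bar d\le(A-1)\mu$.
\item[(b)] Suppose $U<\infty$, and that $m=U-\bar d$ satisfies $m\ge\mu$ and $(A-1)m\ge\bar d$.
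Then, for all $t$,
\[
1+h(t)\ge\min\{c(\bz(0),m),\mu/m\}.
\]
This bound is positive for every initial state from which some controller with limit $U$ can avoid $C$ against the constant disturbance $-\bar d$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Both $F_1$ and $m_1$ satisfy \eqref{eq:adm}.
Lemma~\ref{lem:mono} with $m=F_1$ gives $1+h\ge\mu/F_1$ and $\kappa\le AF_1$.
Now use $F_1=\max\{F_0,\bar d/(A-1)\}$ and the last inequality in \eqref{eq:bounds}.
Lemma~\ref{lem:mono} with $m=m_1$ gives the eventual bound.

(b) The inequality is Lemma~\ref{lem:mono} with $m=U-\bar d$.
Against the constant disturbance, every controller with limit $U$ has $h^{(r)}\le m$.
If $c(\bz(0),m)\le0$, every such controller reaches $C$.
\end{proof}

\rmk For $\bar d=0$, part (b) covers every limit $U\ge\mu$.
One fixed constraint therefore avoids every avoidable catastrophe for all of these limits at once, whereas the CBF of \cite{breeden} is built for one known limit.

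\medskip
The coefficients $A$ and $A/(A-1)$ in part (a) are conjugate exponents.
The last theorem shows that this tradeoff cannot be improved, even if the maximum is relaxed to a sum.

\begin{theorem}\label{thm:lower}
Let $r\ge2$ and $A,B>0$.
The following statements are equivalent.
\begin{enumerate}
\item[(i)] There are a locally Lipschitz $\kappa:Z\to\mathbb R$ and a function $E:(0,1]\to\mathbb R$ such that, for every $\bar d\ge0$, the constraint $h^{(r)}\ge\kappa(\bz)-\bar d$ is failsafe and all its trajectories satisfy
\begin{equation}\label{eq:claim}
\kappa(\bz(t))\le AM_\delta(\bz(0))+B\bar d+E(\delta)\qquad\text{for all $t$ and all }\delta\in(0,1].
\end{equation}
\item[(ii)] $1/A+1/B\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:robust}(a) shows that (ii) implies (i), with $E(\delta)=A\mu/\delta$.
Assume (i).
Every $\bz\in Z$ is the initial state of a trajectory, so \eqref{eq:claim} with $\bar d=0$ and $t=0$ gives
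\begin{equation}\label{eq:pointwise}
\kappa(\bz)\le AM_\delta(\bz)+E(\delta).
\end{equation}
Fix $m_*>0$ with $(A-1)m_*<1$.
We prove that $B\ge1+m_*$.
Since $m_*$ is arbitrary, this excludes $A\le1$ and gives $B\ge A/(A-1)$, which is (ii).
Choose an integer $n$ so large that $\theta=m_*/n$ satisfies
\[
2\varepsilon:=1-\max\{A-1,0\}\,m_*-2\theta>0 .
\]

\emph{Step 1: raising the necessary effort gradually.}
We build a motion in $Z$ from $\bz=\mathbf 0$, where $M_0=0$, to a state where $M_0=m_*$.
Suppose it has reached a state $\bz$ with $M_0(\bz)=j\theta$, where $0\le j<n$.
On $(0,\infty)$, the rational function $R(s)=-r!\,Q_{\bz,0}(s)/s^r$ has supremum $j\theta$, tends to $-\infty$ as $s\downarrow0$, and has finitely many critical values.
Choose a noncritical value $w\in((j-1)\theta,j\theta)$, and hold $h^{(r)}=w$.
The clearance is then $(w-R(s))s^r/r!$.
It has a first positive zero, and $\dot h<0$ there.
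Since $r\ge2$, \eqref{eq:cM} gives $M_0=\infty$ at that point.
By lower semicontinuity, $M_0$ tends to infinity on the way to it.
As $M_0$ is continuous on $Z$, we may stop earlier, at the first time when $M_0=(j+1)\theta$.
Along this piece,
\[
AM_0-1-h^{(r)}\le A(j+1)\theta-1-(j-1)\theta\le-2\varepsilon .
\]
After $n$ pieces we have a compact arc in $Z$ that ends with $M_0=m_*$.
Since $M_\delta(\bz)$ is jointly continuous, there is $\delta\in(0,1]$ such that, along the whole arc,
\begin{equation}\label{eq:arc}
h^{(r)}\ge AM_\delta(\bz)-1+\varepsilon .
\end{equation}

\emph{Step 2: rescaling time.}
Replace $h(t)$ by $h(\lambda t)$, and put $\bar d=\lambda^r$.
This multiplies $h^{(r)}$, $M_0$ and $M_\delta$ by $\bar d$.
Once $\varepsilon\bar d\ge E(\delta)$, inequalities \eqref{eq:arc} and \eqref{eq:pointwise} show that the rescaled arc satisfies $h^{(r)}\ge\kappa(\bz)-\bar d$.
It starts at $\mathbf 0$ and ends at a state $\bz^*$ with $M_0(\bz^*)=m_*\bar d$.

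\emph{Step 3: continuing the trajectory.}
Since $M_1(\mathbf 0)=0$, every trajectory from $\mathbf 0$ has $\kappa\le\bar\kappa:=B\bar d+E(1)$.
Continue from $\bz^*$ with the constant value $h^{(r)}=\bar\kappa+1-\bar d$.
This satisfies the constraint as long as $h>-1$ and $\kappa\le\bar\kappa+1$.
But then $\kappa\le\bar\kappa$ along it, so by continuity $\kappa$ cannot reach $\bar\kappa+1$.
The continuation is therefore a trajectory for as long as $h>-1$.
The constraint is failsafe, so it never reaches $-1$.
By \eqref{eq:cM}, this forces
\[
(B-1)\bar d+E(1)+1\ge M_0(\bz^*)=m_*\bar d .
\]
Letting $\bar d\to\infty$ gives $B\ge1+m_*$.
\end{proof}

\rmk A controller that knows $\bar d$ needs the effort $M_\delta+\bar d$ to guarantee the clearance $\delta$.
Taking $A=B$ shows that the best factor over this benchmark is exactly $2$, up to the additive term $E(\delta)$, at every relative degree $r\ge2$.
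The predictive constraint with $A=2$ attains it.
The lower bound concerns memoryless constraints whose guarantee must hold for every input that satisfies them.
It does not apply to controllers that estimate the disturbance.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Case Study -- Graceful Safety Control}\label{sec:case}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We return to the examples of Section~\ref{sec:examples}.
All numbers below are evaluations of the bounds proved above; none comes from a simulation.

\subsection{Scenario \#1: acceleration as the input}

Take $A=1$ and $\mu=\omega_{\rm n}^2=4$.
By \eqref{eq:F2}, $F_0=164.25$.
Table~\ref{tab:wall} compares the guarantee of Theorem~\ref{thm:opt} with the bounds from \eqref{eq:ymin}.
The predictive constraint demands about $5\%$ more than the necessary acceleration.
Compared with the overdamped spring, its peak is more than $50$ times smaller and its distance to the wall is more than $50$ times larger.

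\begin{table}[ht]
\centering
\caption{Wall problem with $x(0)=2$ m and $\dot x(0)=-25$ m/s}\label{tab:wall}
\medskip
\begin{tabular}{|l|c|c|}
\hline
Design & Peak demand (m/s$^2$) & Least distance to the wall (m)\\
\hline
Spring \eqref{eq:mof}, $\zeta=0.5$ & $\ge2.1\times10^8$ & $\le7.5\times10^{-8}$\\
Spring \eqref{eq:mof}, $\zeta=2$ & $\ge1.8\times10^4$ & $\le8.9\times10^{-4}$\\
Predictive constraint \eqref{eq:pred} & $328.5$ & $\ge4.8\times10^{-2}$\\
Constant braking at the limit \eqref{eq:M0} & $312.5$ & $0$\\
\hline
\end{tabular}
\end{table}

\subsection{Scenario \#2: jerk as the input}

By Theorem~\ref{thm:main}, the collision in Example~\#2 is removed by changing one exponent, since the constraint
\[
h^{(3)}+6\ddot h+12\dot h+\frac{8h}{(1+h)^2}\ge0
\]
is graceful.
By Theorem~\ref{thm:cost}, however, its peak jerk grows at least like $e^{\alpha v^3}$.
For the given initial state, \eqref{eq:M0} shows that avoiding the wall requires a jerk above $13{,}888$~m/s$^3$.
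By \eqref{eq:additive}, the predictive constraint with $A=1$ and $\mu=8$ demands at most $13{,}953$~m/s$^3$, an excess of less than $0.5\%$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A single constraint can provide graceful safety at every relative degree $r\ge2$.
For a stiffening spring with a Hurwitz linear part, one integral decides the failsafe guarantee, and the sign of the impulse response decides recovery.
Evaluating the spring at the predicted closest approach removes its excess effort, and gives the best coefficients that a memoryless constraint can achieve under a matched disturbance of unknown size.

The results concern one barrier function with a well-defined relative degree and exactly measured derivatives.
The effort bounds refer to $h^{(r)}$, which is proportional to the input for a chain of integrators, but includes drift terms for a general plant.
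Optimality in the physical input of such plants, and the compatibility of several graceful constraints, are not addressed here.

\end{document}
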